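\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{cond}{Condition}
\newtheorem{defn}{Definition}

\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cS{\mathcal S}
\def\cM{\mathcal M}
\def\cX{\mathcal X}
\def\one{\mathbf 1}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\med}{med}

\title{Which Teams of Strategic Experts Can Be Learned Truthfully?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a learner who repeatedly selects $m$ out of $K$ forecasters of binary events, each of whom wants to be selected as often as possible over the whole horizon. We determine the team utilities for which the learner can have no regret while making truthful reporting exactly optimal. A continuous symmetric utility has this property if and only if it is a sum of proper scoring rules applied to the \emph{order statistics} of the team's forecasts. For every such utility, we give a strictly incentive-compatible algorithm with regret $O(m\sqrt T\ln(eK/m)\ln(KT))$ over $T$ rounds. For every other utility, all incentive-compatible algorithms have linear regret, regardless of their running time. In particular, a submodular utility is learnable only if it is modular. If a team is judged by the quadratic loss of its pooled forecast, the best team is learnable exactly when the pooling rule is a generalized median. Thus the median is learnable and the mean is not.
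\end{abstract}

\section{Introduction}
The best team of forecasters need not consist of the best forecasters, because members who make different mistakes can correct one another. A learner who selects a team would therefore like to reward complementarity. This may conflict with honesty when the forecasters want to be selected. Suppose that three experts forecast a fair coin as $0.2$, $0.5$ and $0.8$, and that the learner averages two forecasts. The best team leaves out the only expert who is right.

Sadeghi and Fazel \cite{SF} introduced the strategic $m$-experts problem. They asked for algorithms that are both \emph{incentive-compatible} and \emph{no-regret}, and they considered one modular and one submodular utility. Their work raises a general question: for which team utilities can these two requirements be met together? We answer it for all continuous symmetric utilities when the experts care about all future rounds.

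\subsection{Related work}
For $m=1$, Roughgarden and Schrijvers \cite{RS} studied experts who value their unnormalized weights. Freeman et al.\ \cite{FPPV} obtained $O(\sqrt{T\ln K})$ regret with experts who value their chance of selection in the next round. For forward-looking experts, Frongillo et al.\ \cite{FGTW} obtained the same rate with approximate truthfulness. Komiyama, Mehta and Mortazavi \cite{KMM} obtained exact truthfulness and $\tilde O(\sqrt{KT})$ regret, building on the event lotteries of \cite{WFVPK}. For $m>1$, the forward-looking guarantee of \cite{SF} is approximate and concerns the modular utility. Their exact guarantees concern the next round only. We know of no earlier characterization of learnable team utilities.

Characterizations of a similar kind are known for mechanisms with payments \cite{Roberts} and for one-shot wagering \cite{Lambert}. Generalized medians are the strategyproof voting rules of Moulin \cite{Moulin}. His voters care about the value of the aggregate, whereas our experts care only about membership. Gokul et al.\ \cite{GHHUW} study truthful calibration measures for sequential prediction, where exact truthfulness also leads to an impossibility. Our Theorem~\ref{thm:envelope} expresses a related rigidity, which we prove in the form that we need.

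\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, is a dichotomy that holds for every $1\le m<K$. If the utility is a sum of proper scores of order statistics, exact truthfulness is compatible with $\tilde O(m\sqrt T)$ regret. Otherwise it forces regret $\Omega(T)$.

The lower bound assumes no smoothness, symmetry or efficiency of the algorithm. It covers the submodular utility of \cite{SF}, every other submodular utility that is not modular, and the accuracy of the team's average forecast.

The upper bound shows that some complementarity can be rewarded truthfully, including that of medians and majority votes. Our algorithm competes with all $\binom Km$ teams, and its regret is logarithmic in their number. These results concern regret and incentives. We do not claim polynomial running time.

\section{Preliminaries}
\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. A \emph{team} is an $m$-element subset of $[K]$. The set of teams is $\cS$, and $N=|\cS|$. The entries of $p\in[0,1]^m$ in decreasing order are $p_{[1]}\ge\dots\ge p_{[m]}$. The quadratic loss is $\ell(p,r)=(p-r)^2$. We write $C_c^\infty$ for the smooth functions with compact support in $(0,1)$, and $\partial_v$ for the derivative in direction $v$.

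A score $\sigma:[0,1]\times\{0,1\}\to\R$ is \emph{proper} if, for every $b$, the report $p=b$ maximizes $\E_{r\sim\Bern(b)}\sigma(p,r)$. It is \emph{strictly proper} if the maximizer is unique. We use two standard facts \cite{Savage,Schervish}. First, for a score that is proper on an interval, $\sigma(\cdot,1)$ is nondecreasing and $\sigma(\cdot,0)$ is nonincreasing there. Second, every continuous proper score on $[0,1]$ can be written as
\begin{equation}\label{eq:schervish}
\sigma(p,r)=\sigma(0,r)+\int_0^1(r-\theta)\,\one[p>\theta]\,w(d\theta)
\end{equation}
for a finite, nonnegative, atomless measure $w$.

\section{$m$-experts problem with general utilities}
Fix $1\le m<K$. In round $t\in[T]$, expert $i$ holds a belief $b_{i,t}\in[0,1]$ about an outcome $r_t\in\{0,1\}$ and submits a report $p_{i,t}\in[0,1]$. An algorithm for horizon $T$ maps the reports and outcomes of rounds $1,\dots,t-1$, in a Borel way, to the distribution of a team $S_t$. We write $\pi_{i,t}=\Pr(i\in S_t)$.

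A \emph{team utility} is a continuous function $u:[0,1]^m\times\{0,1\}\to[0,1]$ that is symmetric in its first $m$ arguments. Team $S$ earns $f_t(S)=u((b_{i,t})_{i\in S},r_t)$. The regret of an algorithm is
\[
R_T=\sup\Big\{\max_{S\in\cS}\sum_{t=1}^Tf_t(S)-\E\sum_{t=1}^Tf_t(S_t)\Big\},
\]
where the supremum is over all sequences of beliefs and outcomes, with truthful reports.

\begin{defn}\label{def:ic}
An algorithm is \emph{incentive-compatible} if the following holds for every expert $i$, round $t$, history before $t$, reports of the other experts in rounds $t,\dots,T$, and beliefs $b_{i,t},\dots,b_{i,T}$. If the outcomes $r_s\sim\Bern(b_{i,s})$, $s\ge t$, are independent and $i$ is truthful after round $t$, then $p_{i,t}=b_{i,t}$ maximizes $\E\sum_{s>t}\pi_{i,s}$.

It is \emph{strongly incentive-compatible} if, for all $i$ and $s<t$, the probability $\pi_{i,t}$ is a strictly proper score of $(p_{i,s},r_s)$ for every value of the remaining reports and outcomes.
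\end{defn}

The first notion is that of \cite{SF}, with the next round replaced by all remaining rounds. Some such change is needed for a characterization, since any algorithm satisfies the next-round definition once its feedback is delayed by one round.

The second notion implies the first. By backward induction, it makes truthfulness optimal among adaptive strategies for every nonnegative weighting of the rounds. Our lower bound assumes only the first notion, and our algorithm satisfies the second. We call $u$ \emph{learnable} if there are incentive-compatible algorithms with $R_T=o(T)$.

\subsection{Motivating applications}
$\bullet$ \emph{Prizes for individual accuracy.} A utility is \emph{modular} if $u(p,r)=\sum_i\sigma(p_i,r)$ for some $\sigma$. The modular utility of \cite{SF} has $\sigma=(1-\ell)/m$.

\noindent$\bullet$ \emph{Coverage.} A utility is \emph{submodular} if
\[
u(p\vee p',r)+u(p\wedge p',r)\le u(p,r)+u(p',r)\quad\text{for all }p,p',r,
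\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Examples are the utility $1-\prod_i\ell(p_i,r)$ of \cite{SF} and the best-member utility $1-\min_i\ell(p_i,r)$.

\noindent$\bullet$ \emph{Select crowds} \cite{MSL}. The learner publishes a pooled forecast $P(p)$ and earns $1-\ell(P(p),r)$. Complementarity matters under the median as well as the mean. Three experts who make $0/1$ forecasts and err on disjoint thirds of the rounds have a perfect median. They beat three experts who all err on the same tenth of the rounds, although each of them is individually worse.

\subsection{Naive approach}
A natural idea is to score an expert by her marginal contribution. For $1-\prod_i\ell(p_i,r)$, this is $1-\ell(p_i,r)$ times the product of her teammates' losses. The incentive argument for Theorem~6 of \cite{SF} (May 2023 version) relies on the fact that her report does not affect this factor. However, the factor depends on the outcome, and this destroys properness. If her only teammate reports $0.9$, an expert with belief $1/2$ maximizes her expected contribution by reporting $1/82$.

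Another idea is to treat each team as one expert in the lottery algorithm of \cite{KMM}. This does not repair an improper utility. Moreover, the regret bound would be $\tilde O(\sqrt{NT})$, which is exponential in $m$.

\section{Characterization of learnable utilities}
The dividing line is the following condition. It says that a member who was paid the team's utility would report truthfully.

\begin{cond}\label{cond:proper}
For every $q\in[0,1]^{m-1}$, the score $(p,r)\mapsto u(p,q,r)$ is proper.
\end{cond}

\begin{theorem}\label{thm:main}
Let $1\le m<K$ and let $u$ be a team utility. The following are equivalent.
\begin{enumerate}
\item[(i)] The utility $u$ is learnable.
\item[(ii)] The utility $u$ satisfies Condition~\ref{cond:proper}.
\item[(iii)] There are continuous proper scores $\sigma_1,\dots,\sigma_m$ such that
\begin{equation}\label{eq:form}
u(p,r)=\sum_{k=1}^m\sigma_k(p_{[k]},r).
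\end{equation}
\end{enumerate}
If these statements hold, then for every $T$ there is a strongly incentive-compatible algorithm with
\[
R_T=O\big(m\sqrt T\,\ln(eK/m)\ln(KT)\big),
\]
where the implied constant is absolute. If they fail, there is $c=c(u,K)>0$ such that $R_T\ge cT$ for every $T$ and every incentive-compatible algorithm.
\end{theorem}

The exponent of $T$ in the upper bound is optimal unless $u$ ignores the forecasts. Indeed, fix an outcome for which $u$ is not constant and draw all beliefs independently and uniformly. All teams then have the same mean utility, and the central limit theorem gives $R_T=\Omega(\sqrt T)$.

Theorem~\ref{thm:main} settles the applications above.

\begin{theorem}\label{thm:submod}
A submodular team utility is learnable if and only if it equals $\sum_i\sigma(p_i,r)$ for a proper score $\sigma$.
\end{theorem}

In particular, $1-\prod_i\ell(p_i,r)$ is not learnable for any $m\ge2$. In \cite{SF}, the benchmark is discounted by a factor $\alpha\le1$ for computational reasons. With forward-looking experts, incentives alone force some $\alpha<1$ in the worst case.

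\begin{theorem}\label{thm:median}
Let $P:[0,1]^m\to[0,1]$ be continuous and symmetric. The utility $1-\ell(P(p),r)$ is learnable if and only if there are constants $\kappa_0,\dots,\kappa_m\in[0,1]$ with
\[
P(p)=\med(p_1,\dots,p_m,\kappa_0,\dots,\kappa_m).
\]
\end{theorem}

Every order statistic is of this form. The mean of two or more forecasts is not, and neither is a trimmed mean that retains at least two forecasts.

We now describe the proof of necessity. Its difficulty is that Definition~\ref{def:ic} only concerns outcomes drawn from an expert's own beliefs, while the best team may consist of experts whose beliefs are wrong. The next theorem shows that the treatment of accurate experts determines the treatment of inaccurate ones.

Call a law $\nu$ of a pair $(p,r)$ \emph{smooth} if its restrictions to $r=0$ and $r=1$ have densities $\nu_0,\nu_1\in C_c^\infty$. For such a law, define
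\[
c_\nu=\nu_0+\nu_1-\big((1-p)\nu_1-p\nu_0\big)'.
\]
Call a function $F$ of $(p_t,r_t)_{t\le T}$ \emph{sequentially proper} if it satisfies the first requirement of Definition~\ref{def:ic} as the payoff of a single expert. Under an incentive-compatible algorithm, $\sum_t\pi_{i,t}$ is such a function once the other experts' reports are fixed.

\begin{theorem}\label{thm:envelope}
Let $F$ be bounded, Borel and sequentially proper. Let $V(b)$ be its expectation when $p_t=b_t$ and the $r_t\sim\Bern(b_t)$ are independent. If the pairs $(p_t,r_t)$ are independent with smooth laws $\nu^t$, then
\[
\E F=\int_{[0,1]^T}V(b)\prod_{t=1}^Tc_{\nu^t}(b_t)\,db.
\]
\end{theorem}

For $h\in C_c^\infty$, consider the perturbation
\begin{equation}\label{eq:perturb}
\nu_1\mapsto\nu_1+(ph)',\qquad \nu_0\mapsto\nu_0+((1-p)h)'.
\end{equation}
It adds $h'$ to $\nu_0+\nu_1$ and $h$ to $(1-p)\nu_1-p\nu_0$, so it leaves $c_\nu$ unchanged. It also preserves the law of $r$. An expert's expected number of selections therefore cannot respond to it, however long the horizon. This leads to part (a) of the next condition. Part (b) supplies a sign.

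\begin{cond}\label{cond:weak}
(a) For all $q\in[0,1]^{m-1}$ and $h\in C_c^\infty$,
\[
J(q,h):=\int_0^1\big[u(p,q,1)\,(ph)'+u(p,q,0)\,((1-p)h)'\big]\,dp=0.
\]
(b) For all $b\ne p$ in $[0,1]$, we have $U_0\le U_1\le\dots\le U_m$. Here $U_j$ is the expected utility, under $r\sim\Bern(b)$, of a team with $j$ reports equal to $b$ and $m-j$ reports equal to $p$.
\end{cond}

\begin{theorem}\label{thm:lower}
If Condition~\ref{cond:weak} fails, there is $c=c(u,K)>0$ such that every incentive-compatible algorithm has $R_T\ge cT$.
\end{theorem}

\begin{theorem}\label{thm:structure}
For a team utility, Condition~\ref{cond:proper}, Condition~\ref{cond:weak} and the representation \eqref{eq:form} are equivalent.
\end{theorem}

Together with Theorem~\ref{thm:alg} in the next section, these two theorems prove Theorem~\ref{thm:main}.

As in \cite{SF,FPPV,FGTW}, our experts do not regard other reports as evidence about the outcome. The model of \cite{WFVPK,KMM} allows an expert to believe that the two are correlated within a round, and asks her to report her marginal belief. Under that stronger requirement, our argument excludes all complementarity.

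\begin{theorem}\label{thm:correlated}
Suppose that incentive compatibility is also required when the other experts' reports in each round $s$ are $q_s^{r_s}$, for arbitrary fixed vectors $q_s^0,q_s^1$. Then $R_T=o(T)$ is possible only if $u$ is modular.
\end{theorem}

\section{Extrapolated Hedge algorithm}\label{sec:alg}
Assume that \eqref{eq:form} holds. Hedge \cite{FS} over teams is not truthful, because its probabilities are nonlinear in the gains of a round. We modify it so that they are affine up to a very small error. We then remove the effect of that error on incentives, using the fact that experts care only about the $K$ marginal probabilities. Set
\[
d=\lceil2\log_2(8KT)\rceil\ge8,\qquad\eta=\frac1{100\,d\sqrt T}.
\]

\textbf{Reduction to votes.} Let $w_k$ be the measure of $\sigma_k$ in \eqref{eq:schervish}. The total mass of these measures is
\[
W=u(\mathbf 1,1)-u(\mathbf 0,1)-u(\mathbf 1,0)+u(\mathbf 0,0)\le2.
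\]
Define a probability measure $\lambda$ on $[0,1]$ and nondecreasing functions $\psi_\theta:\{0,\dots,m\}\to[0,1]$ by
\[
\lambda=\frac13\Big(\sum_kw_k+(3-W)\,\mathrm{Leb}\Big),\qquad
\psi_\theta(n)=\frac13\sum_{k\le n}\frac{dw_k}{d\lambda}(\theta).
\]
Since $p_{[k]}>\theta$ exactly when at least $k$ reports exceed $\theta$,
\begin{equation}\label{eq:votes}
u(p,r)=u(\mathbf 0,r)+3\,\E_{\theta\sim\lambda}\big[(r-\theta)\,\psi_\theta(\#\{i:p_i>\theta\})\big].
\end{equation}
Given a threshold $\theta_s$ for round $s$, let $a_{i,s}=\one[p_{i,s}>\theta_s]$ and $y_s=r_s-\theta_s$. For $a\in\{0,1\}^K$, let $\Psi_s(a)\in[0,1]^\cS$ have entries $\psi_{\theta_s}(\sum_{i\in S}a_i)$. The gain vector of round $s$ is $g_s=y_s\Psi_s(a_s)$. For $A\subseteq[T]$, put $L_A=\sum_{s\in A}g_s$.

\textbf{A nearly affine version of Hedge.} For $x\in\R^\cS$ and $H:\cS^2\to[0,1]$, let
\[
\Phi(x)=\ln\sum_Se^{\eta x(S)},\qquad\phi_S(x)=e^{\eta x(S)-\Phi(x)},\qquad
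F_H=\sum_{S,S'}H(S,S')\,\phi_S\,\phi_{S'}.
\]
Both $\phi_S$ and the marginal $F_i=\sum_{S\ni i}\phi_S$ are of the form $F_H$.

Let $Z_1,\dots,Z_T$ be independent copies of the complex variable $Z=2e^{\mathrm i\omega}$, where $\omega$ has density $(1+\cos\omega)/(2\pi)$ on $[0,2\pi]$. Then $\E Z=1$ and $\E Z^j=0$ for $j\ge2$. Hence every polynomial $Q$ satisfies $\E Q(x+Zg)=Q(x)+\partial_gQ(x)$, which is affine in $g$. With $\zeta_A=\sum_{s\in A}(Z_s-1)g_s$, define the linear functional
\[
\cM_A[F]=\sum_{j=0}^{2d-1}\frac1{j!}\,\E\,\nabla^jF(L_A)[\zeta_A,\dots,\zeta_A].
\]
It is real, because $Z$ and its conjugate have the same law. For polynomials $Q$ of degree less than $2d$, it equals $\E Q(\sum_{s\in A}Z_sg_s)$.

\textbf{Exact indifference at the threshold.} An expert whose belief equals $\theta_s$ should be exactly indifferent between her two votes. We build a second approximation that has this property for two experts at once. Fix $i\ge2$ and $\tau\in[d]$. Independently for each round $s$, draw $(e,\chi)\in\{0,1\}^2\times\{-1,1\}$ with probability
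\begin{equation}\label{eq:channel}
\frac18\Big(1+\frac{\chi\,y_s}{\sqrt\tau}\,\one[e=(a_{1,s},a_{i,s})]\Big),
\qquad\text{and set}\qquad G_s^{i,\tau}=4\sqrt\tau\,\chi\,\Psi_s(a_s^e).
\end{equation}
Here $a_s^e$ is $a_s$ with the votes of experts $1$ and $i$ overwritten by $e$. The vector $G_s^{i,\tau}$ has mean $g_s$. After averaging over $r_s\sim\Bern(\theta_s)$, its law does not depend on either of the two votes. Define
\[
\cX^i_A[F]=\sum_{\tau=1}^d(-1)^{\tau-1}\binom d\tau\,\E F\Big(\sum_{s\in A}G_s^{i,\tau}\Big).
\]
This extrapolates the noise level to $\tau=0$. Extrapolation over added noise, and its connection with complex-valued noise, are ideas from the study of measurement error \cite{CS,SC}.

\begin{theorem}\label{thm:estimates}
For all thresholds, reports and outcomes, all $A\subseteq[T]$ and all $H:\cS^2\to[0,1]$:
\begin{enumerate}
\item[(a)] $\cM_A[F_H]\ge0$ and $|\cM_A[\Phi]-\Phi(L_A)|\le1/7$.
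\item[(b)] $|\cM_{A\cup\{s\}}[F]-\cM_A[F+\partial_{g_s}F]|\le2^{-d}$ for $s\in[T]\setminus A$ and $F\in\{F_H,\Phi\}$.
\item[(c)] $|\cX^i_A[F_H]-\cM_A[F_H]|\le2\cdot2^{-d}$ for $i\ge2$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg} usually samples a team from the weights $\cM_{[t-1]}[\phi_S]$. With probability $1/T$, it samples from a correcting distribution. The correction replaces the marginals by their extrapolated versions and adds a small linear score. Expert $1$ absorbs the error in the sum of the marginals, which is why she appears in every instance of \eqref{eq:channel}. Mixing in a strictly truthful rule to dominate small errors is an idea of \cite{NST}. Here it must be combined with exact indifference, since a belief can be arbitrarily close to the threshold.

\begin{algorithm}[ht]
\caption{Extrapolated Hedge}\label{alg}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Draw fresh independent thresholds $\theta_1,\dots,\theta_{t-1}\sim\lambda$.
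\STATE Set $\mu_t(S)=\cM_{[t-1]}[\phi_S]$ and $z_i=\sum_{S\ni i}\mu_t(S)$.
\STATE Set $x_i=\cX^i_{[t-1]}[F_i]$ for $i\ge2$, and $x_1=m-\sum_{i\ge2}x_i$.
\STATE Set $\beta_i=\frac1{2KT}\sum_{s<t}y_s\big(a_{i,s}-\frac1K\sum_ja_{j,s}\big)$.
\STATE With probability $1-\frac1T$, draw $S_t\sim\mu_t$.
\STATE Otherwise, draw $S_t$ with marginals $\frac mK+\beta_i+(T-1)(x_i-z_i)$, $i\in[K]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The last step uses systematic sampling \cite{Madow}, which realizes any vector in $[0,1]^K$ with sum $m$ as the marginals of a random team.

\begin{theorem}\label{thm:alg}
If $u$ has the form \eqref{eq:form}, then Algorithm~\ref{alg} is well defined and strongly incentive-compatible, and
\[
R_T\le300\,d\,(1+\ln N)\sqrt T+3.
\]
\end{theorem}

Since $\ln N\le m\ln(eK/m)$, this gives the bound in Theorem~\ref{thm:main}. The proof uses only \eqref{eq:votes} and allows the $w_k$ to have atoms. It therefore also covers the number of correct majority votes of a team of odd size.

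The theorem can also give approximation guarantees outside the learnable class. The utility $1-\frac12\ell(p_{[1]},r)-\frac12\ell(p_{[m]},r)$ has the form \eqref{eq:form}. It lies between one half of the best-member utility and the best-member utility itself. So Algorithm~\ref{alg} truthfully competes with half of the best-member benchmark.

\section{Conclusion and future directions}
With forward-looking experts, exact truthfulness and no regret are compatible precisely for sums of proper scores of order statistics. This class contains the accuracy of the median. It excludes the accuracy of the mean and all submodular utilities that are not modular.

Several questions remain. First, we have not determined the best approximation ratio for the utility $1-\prod_i\ell(p_i,r)$. Our lower bound does not rule out the curvature-dependent ratio sought in \cite{SF}. Second, our regret bound exceeds that of Hedge with honest experts by a factor of order $\sqrt{\ln N}\ln(KT)$. Third, the necessity of Condition~\ref{cond:weak}(a) uses exact truthfulness, so approximate notions may admit more utilities. Finally, the derivation of \eqref{eq:form} uses binary outcomes, and the answer may differ for three or more outcomes.

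\appendix
\section*{Appendix}
\section{Missing proofs}
Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower}, \ref{thm:structure} and \ref{thm:alg}. Theorems~\ref{thm:submod} and \ref{thm:median} are consequences of it and are not used in the other proofs.

\subsection{Proof of Theorem \ref{thm:submod}}
Sufficiency is immediate from Theorem~\ref{thm:main}. Conversely, let $u$ be submodular and of the form \eqref{eq:form}. Fix $a<b$, start with all reports at $a$, and raise them to $b$ one at a time. The $k$-th increment of $u(\cdot,r)$ is $\int_{[a,b)}(r-\theta)\,w_k(d\theta)$. By submodularity, it is nonincreasing in $k$.

The interval is arbitrary, so $r=1$ gives $w_{k+1}\le w_k$ on $(0,1)$ and $r=0$ gives $w_{k+1}\ge w_k$ on $(0,1)$. The measures are atomless, so they all coincide. The $\sigma_k$ then differ only by functions of $r$, and we can take $\sigma=\frac1m\sum_k\sigma_k$. \qed

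\subsection{Proof of Theorem \ref{thm:median}}
For this utility, Condition~\ref{cond:proper} says that $|P(b,q)-b|\le|P(p,q)-b|$ for all $b,p,q$. By continuity, the range of $P(\cdot,q)$ is a closed interval. The condition thus holds exactly when each $P(\cdot,q)$ is the projection onto an interval. Every generalized median has this property.

The converse is essentially Moulin's theorem \cite{Moulin}, and we include the short argument. The projection property gives $P(0,q)\le P(1,q)$ and $P(p,q)=\med(P(0,q),p,P(1,q))$. So, for $\theta\in[0,1)$, replacing a report $p_i$ by $\one[p_i>\theta]$ does not change whether $P>\theta$.

Let $\kappa_n$ be the value of $P$ at $n$ ones and $m-n$ zeros, so that $\kappa_0\le\dots\le\kappa_m$. If exactly $n$ reports exceed $\theta$, then $P(p)>\theta$ if and only if $\kappa_n>\theta$. This holds if and only if at least $m+1$ of the numbers $p_1,\dots,p_m,\kappa_0,\dots,\kappa_m$ exceed $\theta$. Hence $P(p)$ is their median. \qed

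\subsection{Proof of Theorem \ref{thm:envelope}}
Let $\sigma$ be a bounded proper score and let $G(b)=\E_{r\sim\Bern(b)}\sigma(b,r)$. Then $G$ is a maximum of affine functions with bounded slopes. It is convex and Lipschitz, and $\sigma(b,1)-\sigma(b,0)$ is a subgradient at $b$. Therefore $\sigma(p,r)=G(p)+(r-p)G'(p)$ for almost every $p$. For any $\nu_0,\nu_1\in C_c^\infty$, of any sign, integration by parts gives
\begin{equation}\label{eq:oneround}
\sum_r\int\sigma(p,r)\nu_r\,dp=\int\big[G\,(\nu_0+\nu_1)+G'\,((1-p)\nu_1-p\nu_0)\big]dp=\int G\,c_\nu\,dp.
\end{equation}
This proves the case $T=1$.

For $T>1$, the function $F$ is a proper score of $(p_T,r_T)$ after every history. Let $F_{b}$ be the function of the first $T-1$ rounds obtained by setting $p_T=b$ and averaging over $r_T\sim\Bern(b)$. By \eqref{eq:oneround} and Fubini's theorem,
\[
\E F=\int c_{\nu^T}(b)\,\E F_b\,db.
\]
Each $F_b$ is bounded, Borel and sequentially proper, so the result follows by induction. \qed

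\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
An \emph{instance} is a law for the reports and outcome of one round, repeated independently. The \emph{value} of a team is its expected utility under this law. Any sequence of reports could be a sequence of beliefs, and $S_t$ is independent of round $t$. Hence
\begin{equation}\label{eq:gap}
R_T\ge\gamma\,\E\#\{t:S_t\text{ does not have maximum value}\},
\end{equation}
where $\gamma>0$ is the smallest gap between the maximum value and any lower value. In each case below we use finitely many instances, chosen independently of $T$ and of the algorithm. We let $\gamma$ be the least of their gaps.

\medskip\noindent\textbf{Case 1: part (a) fails.} Choose $q,h$ with $J=J(q,h)>0$. Then $u(\cdot,r^*)$ is nonconstant for some outcome $r^*$.

We first construct a way to favor a chosen expert. For probability densities $\rho_1,\dots,\rho_m\in C_c^\infty$, let $B(\rho_1,\dots,\rho_m)$ be the mean of $u(\cdot,r^*)$ under their product. The form $B$ is symmetric and multilinear. If $B(\rho,\dots,\rho)$ were constant, polarization would make $B$ constant on such densities, and continuity would make $u(\cdot,r^*)$ constant.

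So $B(\rho,\dots,\rho)$ takes different values at the ends of some segment of densities. Let $\rho'$ be the end with the larger value. At some interior point $\rho$ of the segment, the derivative towards $\rho'$ is positive. By symmetry and multilinearity,
\[
\delta_0:=B(\rho',\rho,\dots,\rho)-B(\rho,\dots,\rho)>0.
\]

Fix $D\subseteq[K]\setminus\{1\}$ with $|D|=m-1$. Choose a probability density $\varphi\in C_c^\infty$ that is positive on the support of $h$. Scale $h$ down so that $|(ph)'|$ and $|((1-p)h)'|$ are at most $\varphi/2$. We define instances $I^+$ and $I^-$ with two types of round.
\begin{itemize}
\item With probability $1-\epsilon$, the outcome is $r^*$. A uniformly random member of $D$ reports from $\rho'$ and all other experts report from $\rho$, independently.
\item With probability $\epsilon$, the members of $D$ report $q$. The pair $(p_1,r)$ has densities
\[
\nu_1=\varphi/2\pm(ph)',\qquad\nu_0=\varphi/2\pm((1-p)h)',
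\]
with the sign of the instance. The remaining experts report from $\varphi$, independently of each other and of $(p_1,r)$.
\end{itemize}
If $m=1$, take $\epsilon=1$. Otherwise, take $\epsilon>0$ with $(1-\epsilon)\delta_0/(m-1)>\epsilon$. In a round of the first type, the mean utility of $S$ is a constant plus $\delta_0|S\cap D|/(m-1)$. So every optimal team contains $D$.

The teams $D\cup\{i\}$ with $i\notin D\cup\{1\}$ have a common value $v$, and there is at least one such team because $K>m$. The team $D\cup\{1\}$ has value $v\pm\epsilon J$. Thus expert $1$ is in every optimal team of $I^+$ and in no optimal team of $I^-$.

The round types and the reports of experts $2,\dots,K$ have the same joint law in both instances. Condition on them. The pairs $(p_{1,t},r_t)$ are then independent with smooth laws. By \eqref{eq:perturb}, the functions $c_{\nu^t}$ are the same in both instances. Theorem~\ref{thm:envelope} shows that expert $1$ has the same expected number $n$ of selections in both. Now \eqref{eq:gap} gives $R_T\ge\gamma(T-n)$ and $R_T\ge\gamma n$. Hence $R_T\ge\gamma T/2$.

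\medskip\noindent\textbf{Case 2: part (b) fails.} Choose $b\ne p$ and $j\in[m]$ with $U_j<U_{j-1}$. In instance $I$, the outcome is $\Bern(b)$ and experts $1,\dots,j$ report $b$. Every other expert reports $b$ with probability $\epsilon$ and $p$ otherwise. All these draws are independent.

A team containing $[j]$ has value at most $U_j+m\epsilon$. Since $K>m$, some team has exactly $j-1$ members in $[j]$, and its value is at least $U_{j-1}-m\epsilon$. Choose $\epsilon\in(0,1)$ so small that no team containing $[j]$ is optimal. If $n_i$ is the expected number of selections of expert $i$ in $I$, then \eqref{eq:gap} and a union bound give
\begin{equation}\label{eq:union}
R_T\ge\gamma\Big(T-\sum_{i\le j}(T-n_i)\Big).
\end{equation}

Fix $i\le j$, and let $S$ be a best team among those not containing $i$. It has at most $j-1<m$ members in $[j]$, so it has a member $k>j$. Consider the event that $k$ reports $b$ and exactly $j$ members of $S$ report $b$. This event has positive probability. Define instance $I^i$ by changing only the report of $i$: she reports $p$ on this event and copies $k$ otherwise.

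Teams without $i$ keep their values. The value of $(S\setminus\{k\})\cup\{i\}$ exceeds that of $S$ by the probability of the event times $U_{j-1}-U_j$. So every optimal team of $I^i$ contains $i$. If $n_i'$ is her expected number of selections in $I^i$, then $R_T\ge\gamma(T-n_i')$.

Conditional on the other experts' reports, the outcomes are independent $\Bern(b)$ variables and her reports in $I^i$ form a fixed sequence. Replace these reports by $b$, one at a time, from the last round to the first. By Definition~\ref{def:ic}, no replacement lowers her expected number of selections. Hence $n_i\ge n_i'$ and $T-n_i\le R_T/\gamma$. Substituting in \eqref{eq:union} gives $R_T\ge\gamma T/(j+1)$. \qed

\subsection{Proof of Theorem \ref{thm:structure}}
\textbf{The representation implies Condition~\ref{cond:proper}.} By \eqref{eq:schervish},
\[
u(p,r)=u(\mathbf 0,r)+\sum_k\int(r-\theta)\,\one[p_{[k]}>\theta]\,w_k(d\theta).
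\]
Let $r\sim\Bern(b)$. Raising one report above $b$ can only switch on indicators with $\theta\ge b$. Lowering it below $b$ can only switch off indicators with $\theta<b$. Neither change increases the expectation.

\medskip\noindent\textbf{Condition~\ref{cond:proper} implies Condition~\ref{cond:weak}.} For part (a), apply \eqref{eq:oneround} with $\nu_1=(ph)'$ and $\nu_0=((1-p)h)'$, for which $c_\nu=0$. Part (b) is a special case of properness.

\medskip\noindent\textbf{Condition~\ref{cond:weak} implies the representation.} Write $u_r=u(\cdot,r)$ and $\partial_k=\partial/\partial p_k$. By part (a), symmetry and Fubini's theorem,
\[
p_k\,\partial_ku_1+(1-p_k)\,\partial_ku_0=0\qquad(k\in[m])
\]
in the sense of distributions on $(0,1)^m$. For $l\ne k$, differentiating in $p_l$ gives
\[
\partial_k\partial_lu_0+p_k\,\partial_k\partial_l(u_1-u_0)=0.
\]
Exchange $k$ and $l$ and subtract. This yields $(p_k-p_l)\,\partial_k\partial_l(u_1-u_0)=0$. It follows that all mixed second derivatives of $u_0$ and $u_1$ vanish on
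\[
C=\{1>p_1>\dots>p_m>0\}.
\]

By mollification and continuity, $u_r$ is a sum of continuous univariate functions on each open box in $C$. So the germ at $x$ of its $k$-th summand, up to an additive constant, is locally constant along the slice $C\cap\{p_k=x\}$. This slice is nonempty and convex, so the germ depends only on $x$. The germs join to a continuous function $\sigma_k(\cdot,r)$ on $(0,1)$.

The difference $u_r-\sum_k\sigma_k(p_k,r)$ is locally constant on the connected set $C$, and we absorb it into $\sigma_1$. By symmetry and continuity, \eqref{eq:form} holds on $(0,1)^m$.

For distinct $b,p\in(0,1)$, we now have
\[
U_j-U_{j-1}=\E_{r\sim\Bern(b)}[\sigma_k(b,r)-\sigma_k(p,r)],
\]
where $k=j$ if $b>p$ and $k=m+1-j$ if $b<p$. By part (b), every $\sigma_k$ is proper on $(0,1)$. For fixed $r$, the functions $\sigma_k(\cdot,r)$ are therefore monotone in the same direction. Their sum $u(x,\dots,x,r)$ is bounded, so each has finite limits at $0$ and $1$. Properness and \eqref{eq:form} extend to the boundary by continuity. \qed

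\subsection{Proof of Theorem \ref{thm:correlated}}
Repeat Case 1 of Section~\ref{app:lower}, with the members of $D$ reporting $q^r$ in rounds of the second type. Condition on the round types and on the reports drawn from $\rho$, $\rho'$ or $\varphi$ by experts other than $1$. Under the stronger requirement, the selection count of expert $1$ is still sequentially proper. The same argument therefore gives linear regret unless
\[
\int_0^1\big[u(p,q^1,1)\,(ph)'+u(p,q^0,0)\,((1-p)h)'\big]\,dp=0\quad\text{for all }q^0,q^1,h.
\]
Both $ph$ and $(1-p)h$ range over all of $C_c^\infty$. Varying $q^0$ and $q^1$ separately shows that $u(p,q,r)-u(0,q,r)$ does not depend on $q$. By symmetry and telescoping, $u$ is modular. \qed

\subsection{Proof of Theorem \ref{thm:estimates}}
\textbf{Moment and derivative bounds.} Call a real variable $Y$ $\kappa$-subgaussian if $\E e^{cY}\le e^{c^2\kappa^2/2}$ for all real $c$. Integrating the tail bound gives $\E Y^{2n}\le2\,n!\,(2\kappa^2)^n$, so $\|Y\|_{2n}\le2\kappa\sqrt n$. By Hoeffding's lemma, the real and imaginary parts of $\zeta_A(S)$ are $2\sqrt T$-subgaussian. Hence
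\begin{equation}\label{eq:zeta}
\|\zeta_A(S)\|_{2d}\le8\sqrt{dT}\quad\text{for every }S.
\end{equation}

Let $S^1,S^2,\dots$ be independent teams with law $\phi(x)$. Differentiating the expectation of a function of $S^1,\dots,S^k$ in direction $v$ multiplies the integrand by
\[
\eta\sum_{n\le k}\big(v(S^n)-v(S^{k+1})\big).
\]
Start from $F_H=\E H(S^1,S^2)$. By induction, $\nabla^jF_H(x)[v_1,\dots,v_j]$ is a signed sum of $2^j(j+1)!\le4^jj!$ terms of the form
\begin{equation}\label{eq:terms}
\eta^j\,\E\Big[H(S^1,S^2)\prod_{l=1}^jv_l(S^{n_l})\Big].
\end{equation}
Since $\partial_v\Phi=\eta\,\E v(S^1)$, the derivatives of $\Phi$ of order $j\ge1$ have the same form, with $H=1$ and fewer terms.

Suppose that $x$ is deterministic, that $1\le j\le2d$, and that each $v_l$ is either $\zeta_A$ or a fixed vector in $[-1,1]^\cS$. Apply H\"older's inequality and \eqref{eq:zeta} for each fixed choice of teams. Since $4\eta\cdot8\sqrt{dT}=0.32/\sqrt d\le1/8$, we obtain
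\begin{equation}\label{eq:deriv}
\E\big|\nabla^jF_H(x)[v_1,\dots,v_j]\big|\le j!\,8^{-j}F_H(x),\qquad
\E\big|\nabla^j\Phi(x)[v_1,\dots,v_j]\big|\le j!\,8^{-j}.
\end{equation}

\medskip\noindent\textbf{Part (a).} Sum \eqref{eq:deriv} over the terms of $\cM_A$ with $j\ge1$. This gives $|\cM_A[F_H]-F_H(L_A)|\le F_H(L_A)/7$ and $|\cM_A[\Phi]-\Phi(L_A)|\le1/7$.

\medskip\noindent\textbf{Part (b).} Write $g=g_s$. Let $Q$ be the Taylor polynomial of $F$ of degree $2d-1$ at $L_A+g$, and let $\Gamma=F-Q$. Averaging over $Z_s$ gives
\[
\cM_{A\cup\{s\}}[F]=\cM_{A\cup\{s\}}[Q]=\cM_A[Q+\partial_gQ].
\]
It remains to bound $\cM_A[\Gamma+\partial_g\Gamma]$. The derivatives of $\Gamma$ of order less than $2d$ vanish at $L_A+g$, and $\nabla^{2d}\Gamma=\nabla^{2d}F$. Apply Taylor's formula with integral remainder along the segment from $L_A+g$ to $L_A$. By \eqref{eq:deriv} and $F_H\le1$, for $0\le l\le2d$ and directions as above,
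\[
\E\big|\nabla^l\Gamma(L_A)[v_1,\dots,v_l]\big|\le\frac{(2d)!}{(2d-l)!}\,8^{-2d}.
\]
Therefore
\[
\big|\cM_A[\Gamma+\partial_g\Gamma]\big|\le8^{-2d}\sum_{j=0}^{2d-1}\left[\binom{2d}j+2d\binom{2d-1}j\right]\le(1+d)\,16^{-d}\le2^{-d}.
\]

\medskip\noindent\textbf{Part (c).} By \eqref{eq:channel},
\[
\E\,(G_s^{i,\tau})^{\otimes j}=
\begin{cases}
(16\tau)^{(j-1)/2}\,y_s\,\Psi_s(a_s)^{\otimes j}&\text{if $j$ is odd},\\[2pt]
(16\tau)^{j/2}\,\frac14\sum_e\Psi_s(a_s^e)^{\otimes j}&\text{if $j$ is even}.
\end{cases}
\]
This is a polynomial in $\tau$ of degree at most $j/2$. Its value at $\tau=0$ is $1$ for $j=0$, $g_s$ for $j=1$, and $0$ for $j\ge2$. These are exactly the moments of $Z_sg_s$.

Let $Q$ be the Taylor polynomial of $F_H$ of degree $2d-1$ at $L_A$. By independence across rounds, $\E Q(\sum_{s\in A}G_s^{i,\tau})$ is a polynomial in $\tau$ of degree at most $d-1$, with value $\cM_A[Q]$ at zero. Its $d$-th finite difference vanishes, so
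\[
\cX^i_A[Q]=\cM_A[Q]=\cM_A[F_H].
\]

To bound the remainder, fix $\tau\in[d]$ and put
\[
\xi=\sum_{s\in A}(G_s^{i,\tau}-g_s),\qquad\bar\xi=\sum_S\phi_S(L_A)\,\xi(S).
\]
The entries of $G_s^{i,\tau}$ and their pairwise differences lie in $[-4\sqrt d,4\sqrt d]$. So $\xi(S)$ and $\xi(S)-\bar\xi$ are both $4\sqrt{dT}$-subgaussian. For $c\in[0,1]$, it follows that
\[
\|\xi(S)\|_{4d}\le12\,d\sqrt T,\qquad\E e^{2c\eta(\xi(S)-\bar\xi)}\le e^{32\eta^2dT}\le4.
\]
Jensen's inequality gives $\phi_S(L_A+c\xi)\le\phi_S(L_A)\,e^{c\eta(\xi(S)-\bar\xi)}$. Apply H\"older's inequality over the teams in \eqref{eq:terms}, and then the Cauchy--Schwarz inequality over $\xi$:
\begin{align*}
\frac1{(2d)!}\,\E\big|\nabla^{2d}F_H(L_A+c\xi)[\xi,\dots,\xi]\big|
&\le(4\eta)^{2d}\sum_S\phi_S(L_A)\,\E\big[e^{c\eta(\xi(S)-\bar\xi)}\,\xi(S)^{2d}\big]\\
&\le2\,(48\,\eta\,d\sqrt T)^{2d}\le2\cdot4^{-d}.
\end{align*}
By the integral form of the remainder, $\E|(F_H-Q)(L_A+\xi)|\le2\cdot4^{-d}$. The absolute values of the coefficients in $\cX_A^i$ sum to less than $2^d$, which proves (c). \qed

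\subsection{Proof of Theorem \ref{thm:alg}}
\textbf{The algorithm is well defined.} Fix a round $t$ and its thresholds. By Theorem~\ref{thm:estimates}(a), the weights $\mu_t(S)$ are nonnegative. They sum to $\cM_{[t-1]}[1]=1$. Hence $\sum_iz_i=m=\sum_ix_i$. Since $z_i=\cM_{[t-1]}[F_i]$, Theorem~\ref{thm:estimates}(c) gives, for every $i$ including $i=1$,
\begin{equation}\label{eq:delta}
|x_i-z_i|\le\delta:=2K\,2^{-d}\le\frac1{32KT^2}.
\end{equation}
Also $\sum_i\beta_i=0$, $|\beta_i|\le\frac1{2K}$ and $\frac1K\le\frac mK\le1-\frac1K$. So the correcting marginals lie in $[0,1]$ and sum to $m$. Given the thresholds, expert $i$ is selected with probability
\begin{equation}\label{eq:marginal}
\hat\pi_i=\Big(1-\frac1T\Big)x_i+\frac1T\Big(\frac mK+\beta_i\Big).
\end{equation}

\medskip\noindent\textbf{Exact indifference.} Fix $i$ and $s<t$, and hold everything fixed except $(a,r)=(a_{i,s},r_s)$. For a function $Y(a,r)$, write
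\[
\Delta Y=Y(1,1)-Y(0,1)-Y(1,0)+Y(0,0).
\]
Call $Y$ \emph{neutral} if $\E_{r\sim\Bern(\theta_s)}Y(a,r)$ does not depend on $a$. Neutral functions form a linear space, and each satisfies
\begin{equation}\label{eq:neutral}
Y(1,r)-Y(0,r)=(r-\theta_s)\,\Delta Y.
\end{equation}

Under $r\sim\Bern(\theta_s)$ we have $\E y_s=0$, so $\beta_i$ is neutral. For the same reason, the averaged law of $G_s^{j,\tau}$ depends on neither $a_{1,s}$ nor $a_{j,s}$. If $i\ge2$, this shows that $x_i$ is neutral. If $i=1$, it shows that $x_2,\dots,x_K$ are all neutral, and hence so is $x_1$. By \eqref{eq:marginal}, $\hat\pi_i$ is neutral in both cases.

\medskip\noindent\textbf{Positive slope.} Let $A=[t-1]\setminus\{s\}$ and $v=\Delta g_s$. The vector $v$ is the change in $\Psi_s$ when the vote of $i$ goes from $0$ to $1$. Thus $v\in[0,1]^\cS$, and $v(S)=0$ whenever $i\notin S$. Consequently,
\[
\partial_vF_i=\eta\,(1-F_i)\sum_Sv(S)\phi_S=\eta F_H,\qquad\text{where }H(S,S')=v(S)\,\one[i\notin S'].
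\]
The functional $\cM_A$ does not depend on round $s$. Apply Theorem~\ref{thm:estimates}(b) at the four values of $(a,r)$, and then apply part (a):
\[
\Delta z_i\ge\cM_A[\partial_vF_i]-4\cdot2^{-d}\ge-\delta.
\]
By \eqref{eq:delta}, $\Delta x_i\ge-5\delta$. Moreover, $\Delta\beta_i=\frac{1-1/K}{2KT}\ge\frac1{4KT}$. Hence
\[
\Delta\hat\pi_i\ge\frac1{4KT^2}-\frac5{32KT^2}=\frac3{32KT^2}.
\]

\medskip\noindent\textbf{Incentive compatibility.} The probability $\pi_{i,t}$ is the average of $\hat\pi_i$ over the thresholds. Let $r_s\sim\Bern(b)$. By \eqref{eq:neutral}, reporting $b$ instead of $p$ in round $s$ increases its expectation by
\[
\E_\theta\Big[(b-\theta_s)\big(\one[b>\theta_s]-\one[p>\theta_s]\big)\,\Delta\hat\pi_i\Big]\ge\frac{(b-p)^2}{64KT^2}.
\]
Here we used that the integrand is nonnegative and that $\lambda\ge\frac13\mathrm{Leb}$. So the algorithm is strongly incentive-compatible.

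\medskip\noindent\textbf{Regret.} Fix the beliefs and outcomes. The expected utility of each round is unchanged if a single sequence $\theta_1,\dots,\theta_T$ is used throughout, so we analyze that version.

Let $\Phi_t=\cM_{[t]}[\Phi]$. Since $\partial_g\Phi=\eta\sum_Sg(S)\phi_S$, Theorem~\ref{thm:estimates}(b) gives
\[
\Phi_t-\Phi_{t-1}\le\eta\langle\mu_t,g_t\rangle+2^{-d}.
\]
We have $\Phi_0=\ln N$, and Theorem~\ref{thm:estimates}(a) gives $\Phi_T\ge\eta L_{[T]}(S)-1/7$ for every team $S$. Summing over $t$,
\[
\sum_{t=1}^T\big(g_t(S)-\langle\mu_t,g_t\rangle\big)\le\frac{\ln N+1/7+T2^{-d}}\eta\le\frac{1+\ln N}\eta.
\]
Any two entries of $g_t$ differ by at most $1$. The correcting distribution therefore costs at most $1/T$ per round.

Finally, average over the thresholds. The law of $S_t$ depends only on $\theta_1,\dots,\theta_{t-1}$. By \eqref{eq:votes}, $f_t(S)-f_t(S')=3\,\E_{\theta_t}[g_t(S)-g_t(S')]$ for all teams $S,S'$. It follows that
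\[
R_T\le3\Big(\frac{1+\ln N}\eta+1\Big)=300\,d\,(1+\ln N)\sqrt T+3.
\]
This completes the proof. \qed

\end{document}
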